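\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\real}{\mathbb{R}}
\newcommand{\tra}{\top}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gV}{\mathcal{V}}
\newcommand{\gW}{\mathcal{W}}
\newcommand{\bX}{\bar{X}}
\newcommand{\bA}{\bar{A}}
\newcommand{\tH}{\tilde{H}}
\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\DeclareMathOperator{\ima}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Generalised Riccati equations and impulse-free continuous-time LQ optimal control with arbitrary symmetric weights}
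\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when a time-invariant linear-quadratic (LQ) problem with free end-point has an impulse-free optimal control for every initial state. The weights are only assumed to be symmetric, the input weight may be singular, and the system need not be stabilisable. On a finite horizon, the necessary and sufficient condition is an explicit matrix test together with the absence of finite escape in one generalised Riccati differential equation, whose terminal value is given in closed form. On the infinite horizon, optimality is understood in the overtaking sense, so that the cost may diverge. Here the necessary and sufficient condition involves the same differential equation and the generalised algebraic Riccati equation restricted to the reachable subspace. In both cases we parameterise all optimal controls. These results extend theorems of Ferrante and Ntogramatzidis, which require positive semidefinite weights.
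\end{abstract}

\section{Introduction}

When the input weight $R$ of an LQ problem is singular, a finite infimum need not be attained by any ordinary function. For positive semidefinite costs, the geometric theory of \cite{HS,WKS} restores existence by admitting impulses. It is then natural to ask for which problems impulses are never needed, and whether a Riccati equation still describes the optimal controls in that case.

Ferrante and Ntogramatzidis \cite{FN14} linked this question to the constrained generalised continuous algebraic Riccati equation (CGCARE), in which $R^{-1}$ is replaced by a pseudo-inverse. For positive semidefinite weights, they proved that solvability of CGCARE guarantees impulse-free optimal controls on finite horizons, and also on the infinite horizon if the cost can be made finite. They established the infinite-horizon converse in \cite{FN16}. Under the same sign assumption, CGCARE was related to the rank of the Popov function and to the Hamiltonian system in \cite{NF,BQP}. Also for semidefinite weights, Zhang and Xu \cite{ZX} characterised finite-horizon solvability through a second Riccati equation, with a terminal value to be found, and a constraint on the final state.

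Less is known for indefinite weights. Finiteness of the finite-horizon infimum is a classical subject \cite{CA}. Sun, Li and Yong \cite{SLY} characterise its attainment by convexity and solvability of the optimality system. They also show that the generalised Riccati equation with the given terminal weight describes the strictly stronger property of closed-loop solvability. On the infinite horizon with free end-point, the results of \cite{Tr,VSB} require $R>0$, controllability or stabilisability, and a negative semidefinite solution of a Riccati equation or inequality. Divergent costs have been handled by the overtaking criterion \cite{CHL}, notably in tracking and other non-homogeneous LQ problems \cite{AL,HYZ}.

Our aim is to remove the sign assumption from both main theorems of \cite{FN14}, and to replace their remaining hypotheses by conditions that are necessary as well as sufficient. Theorem \ref{thfin} shows that finite-horizon optimal controls exist for all initial states exactly when the infimum is finite for all of them and the normal rank of the Popov function equals $\rank R$. It also turns this into an explicit Riccati test. Theorem \ref{thinf} characterises the existence, for all initial states, of overtaking optimal controls on the infinite horizon. It assumes neither definiteness, nor stabilisability, nor finiteness of the cost. If these controls exist and their costs converge, then CGCARE is solvable, which extends the converse in \cite{FN16} to indefinite weights. For semidefinite weights and possibly infinite cost, Proposition \ref{propalg} gives a criterion that involves no Riccati differential equation.

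\medskip
\noindent{\bf Notation.} We write $M^\tra$, $M^\dagger$, $\ima M$ and $\ker M$ for the transpose, Moore--Penrose inverse, image and kernel of a matrix $M$. Matrices are real. We use freely the fact that an exponential polynomial which tends to zero as $t\to\infty$, or is square integrable on $[0,\infty)$, contains only exponents with negative real part.

\section{Generalised Riccati equations}

Let $A\in\real^{n\times n}$ and $B\in\real^{n\times m}$. Let $\Pi=\smat{Q&S\\ S^\tra&R}$ and $H$ be symmetric matrices of orders $n+m$ and $n$, with no restriction on their signs. A {\em trajectory} is a solution $z=(x,u)$ of $\dot x=Ax+Bu$ with $u$ locally square integrable. This is the meaning of ``impulse-free'' throughout. A {\em variation} is a trajectory $d=(y,w)$ with $y(0)=0$. Put
\[
J_{T,H}(z,z')=\int_0^T z^\tra\,\Pi\,z'\,dt+x^\tra(T)\,H\,x'(T).
\]
The cost is $J_{T,H}(z)=J_{T,H}(z,z)$, and $J_T$ stands for $J_{T,0}$. We denote by $\gR$ the reachable subspace of $(A,B)$ and by $\Gamma$ the orthogonal projector onto $\gR$. Define
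\[
G=I-R^\dagger R,\qquad F=A-BR^\dagger S^\tra,\qquad \Lambda=Q-SR^\dagger S^\tra,\qquad V=BR^\dagger B^\tra .
\]
For $X=X^\tra$, let $S_X=S+XB$, $K_X=R^\dagger S_X^\tra$, $A_X=A-BK_X=F-VX$, and
\[
\Ric(X)=Q+A^\tra X+XA-S_XR^\dagger S_X^\tra=\Lambda+F^\tra X+XF-XVX.
\]
CGCARE is the pair of equations $\Ric(X)=0$, $S_XG=0$. If $P(t)$ is symmetric, continuously differentiable and satisfies $S_PG=0$, then $RK_P=S_P^\tra$. Completing the square gives, for any two trajectories,
\begin{equation}\label{square}
z^\tra\Pi z'+\frac{d}{dt}\big(x^\tra Px'\big)=x^\tra\big(\dot P+\Ric(P)\big)x'+(u+K_Px)^\tra R\,(u'+K_Px').
\end{equation}

An {\em extremal} is a trajectory together with a function $\lambda$ such that
\begin{equation}\label{extr}
\dot\lambda=-Qx-Su-A^\tra\lambda,\qquad S^\tra x+Ru+B^\tra\lambda=0 .
\end{equation}
The first equation alone implies that, for every trajectory $z'$,
\begin{equation}\label{green}
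z^\tra\Pi z'+\frac{d}{dt}\big(\lambda^\tra x'\big)=(S^\tra x+Ru+B^\tra\lambda)^\tra u' .
\end{equation}
Set
\[
\zeta=\begin{bmatrix}x\\ \lambda\end{bmatrix},\quad
\hat A=\begin{bmatrix}F&-V\\-\Lambda&-F^\tra\end{bmatrix},\quad
\hat B=\begin{bmatrix}BG\\-SG\end{bmatrix},\quad
\Omega=\begin{bmatrix}0&I\\-I&0\end{bmatrix},
\]
so that $\hat A^\tra\Omega=-\Omega\hat A$. Projecting the second equation of (\ref{extr}) onto $\ima R$ and $\ker R$ shows that the extremals are the solutions of
\begin{equation}\label{ham}
\dot\zeta=\hat A\zeta+\hat Bv,\qquad \hat B^\tra\Omega\,\zeta=0,\qquad u=-R^\dagger(S^\tra x+B^\tra\lambda)+Gv .
\end{equation}
Our conditions are expressed through the two halves of the reachability matrix of $(\hat A,\hat B)$:
\[
\begin{bmatrix}M_k\\N_k\end{bmatrix}=\hat A^k\hat B,\qquad M=[\,M_0\ \cdots\ M_{2n-1}\,],\qquad N=[\,N_0\ \cdots\ N_{2n-1}\,].
\]
Let $\gW=\ima\smat{M\\N}$ and $\gR_0=\ima M$. Since $M_0=BG$ and $M_{k+1}=FM_k-VN_k$, we have $\gR_0\subseteq\gR$. Finally, the Popov function is
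\[
\Phi(s)=\begin{bmatrix}B^\tra(-sI-A^\tra)^{-1}&I\end{bmatrix}\Pi\begin{bmatrix}(sI-A)^{-1}B\\I\end{bmatrix}.
\]
The next two lemmas have counterparts for $\Pi\ge0$ in \cite{FN14,NF,BQP}.

\begin{lemma}\label{lemrank}
The normal rank of $\Phi$ equals $\rank R$ if and only if $M^\tra N$ is symmetric.
\end{lemma}
\begin{proof}
We have $M_j^\tra N_k-N_j^\tra M_k=(-1)^j\hat B^\tra\Omega\hat A^{j+k}\hat B$. Thus $M^\tra N$ is symmetric if and only if $\Phi_0(s)=\hat B^\tra\Omega(sI-\hat A)^{-1}\hat B$ vanishes identically. Now $\Phi$ is the transfer function from $u$ to $S^\tra x+Ru+B^\tra\lambda$ for the state equation and the first equation of (\ref{extr}). For all but finitely many $s$, the elimination leading to (\ref{ham}) therefore shows that $u\mapsto Gu$ maps $\ker\Phi(s)$ bijectively onto $\ker R\cap\ker\Phi_0(s)$. As $\Phi_0=\Phi_0G$, this space is all of $\ker R$ exactly when $\Phi_0(s)=0$.
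\end{proof}

\begin{lemma}\label{lemMN}
Let $X$ be symmetric, and let $P(t)$ be a symmetric solution of $\dot P+\Ric(P)=0$ on an interval.
\begin{description}
\item[(1)] If $XM=N$, then $S_XG=0$ and $A_XM_k=M_{k+1}$ for all $k$. Hence $\gR_0$ is the reachable subspace of $(A_X,BG)$, and the restriction of $A_X$ to $\gR_0$ is the same for all such $X$.
\item[(2)] If $\Ric(X)\,\Gamma=0$ and $S_XG=0$, then $XM=N$.
\item[(3)] If $S_PG\equiv0$, or if $PM=N$ at one instant, then $PM\equiv N$.
\end{description}
\end{lemma}
\begin{proof}
Put $Z_k=XM_k-N_k$. From $M_{k+1}=FM_k-VN_k$ and $N_{k+1}=-\Lambda M_k-F^\tra N_k$ we get
\[
Z_0=S_XG,\qquad M_{k+1}=A_XM_k+VZ_k,\qquad Z_{k+1}=\Ric(X)M_k-A_X^\tra Z_k .
\]
By the Cayley--Hamilton theorem, every $Z_k$ is a fixed linear combination of $Z_0,\dots,Z_{2n-1}$. The first two identities give {\bf (1)}. The third gives {\bf (2)} by induction, because $\ima M_k\subseteq\gR$.

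For $X=P(t)$ the third identity reads $\dot Z_k=-Z_{k+1}-A_P^\tra Z_k$. Thus $Z_0\equiv0$ implies $Z_k\equiv0$ for all $k$. Moreover, $(Z_0,\dots,Z_{2n-1})$ solves a homogeneous linear differential equation, so it vanishes identically if it vanishes once. This proves {\bf (3)}.
\end{proof}

\section{The finite-horizon LQ problem}

We minimise $J_{T,H}(z)$ over the trajectories with $x(0)=x_0$. Define
\begin{equation}\label{defH}
E=HM-N,\qquad \Theta=M^\tra E,\qquad \tH=H-E\,\Theta^\dagger E^\tra ,
\end{equation}
and consider the condition
\begin{equation}\label{term}
\Theta=\Theta^\tra\ge0,\qquad \rank\Theta=\rank E .
\end{equation}
Under (\ref{term}) we have $\ker\Theta=\ker E$ and $\ima\Theta=\ima E^\tra$. Consequently $\tH\le H$ and $\tH M=HM-E\Theta^\dagger\Theta=N$. We can now state the first main result.

\begin{theorem}\label{thfin}
Let $\Pi$ and $H$ be symmetric and let $T>0$. The following are equivalent.
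\begin{description}
\item[(A)] For every $x_0\in\real^n$ there is an impulse-free optimal control.
\item[(B)] For every $x_0\in\real^n$ the cost is bounded below, and the normal rank of $\Phi$ equals $\rank R$.
\item[(C)] $R\ge0$, condition (\ref{term}) holds, and the solution of
\begin{equation}\label{grde}
\dot P+\Ric(P)=0,\qquad P(T)=\tH
\end{equation}
exists on $[0,T]$.
\end{description}
In this case the optimal cost is $x_0^\tra P(0)x_0$, and the optimal controls are exactly the controls
\begin{equation}\label{optfin}
u(t)=-K_{P(t)}\,x(t)+G\,v(t),\quad v\in L_2,\qquad\text{for which}\quad E^\tra x(T)=0 .
\end{equation}
\end{theorem}
\begin{proof}
We use the classical linearisation of the Riccati equation. Suppose that $\Psi=\smat{\Psi_1\\ \Psi_2}$ solves $\dot\Psi=\hat A\Psi+\hat B\Psi_3$, that $\Psi_1$ is invertible, and that $P=\Psi_2\Psi_1^{-1}$ is symmetric. Then differentiation gives
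\begin{equation}\label{radon}
\dot P+\Ric(P)=-S_PG\,\Psi_3\Psi_1^{-1}.
\end{equation}

{\bf (A)$\Rightarrow$(B).} Only the rank condition needs proof. An optimal $z$ satisfies $J_{T,H}(z,d)=0$ for every variation $d$. Solve the first equation of (\ref{extr}) with $\lambda(T)=Hx(T)$. Integrating (\ref{green}) with $z'=d$ shows that the second equation holds too.

Let the columns of $\Psi$ be such extremals, starting from the $n$ canonical basis vectors. By (\ref{green}), $\Psi_1^\tra\Psi_2-\Psi_2^\tra\Psi_1$ is constant, and it vanishes at $T$. Since $\Psi_1(0)=I$, the matrix $P=\Psi_2\Psi_1^{-1}$ is defined and symmetric for small $t$. The constraint in (\ref{ham}) gives $S_PG=0$, so $\dot P+\Ric(P)=0$ by (\ref{radon}). Lemma \ref{lemMN}(3) yields $PM=N$. Hence $M^\tra N$ is symmetric and Lemma \ref{lemrank} applies.

{\bf (B)$\Rightarrow$(C).} For every trajectory $z'$ and variation $d$, the polynomial $s\mapsto J_{T,H}(z'+sd)$ is bounded below. Therefore $J_{T,H}(d)\ge0$, and
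\begin{equation}\label{null}
J_{T,H}(d)=0\quad\Longrightarrow\quad J_{T,H}(d,z')=0\ \text{ for every trajectory } z'.
\end{equation}
The variation whose input is $w_0$ on $[0,\epsilon]$ and zero afterwards costs $\epsilon\,w_0^\tra Rw_0+O(\epsilon^2)$. Thus $R\ge0$.

Let $\gW^\circ=\{(x,\lambda):M^\tra\lambda=N^\tra x\}$ be the $\Omega$-orthogonal complement of $\gW$. It is $\hat A$-invariant and is annihilated by $\hat B^\tra\Omega$. By Lemma \ref{lemrank} it contains $\gW$. Hence every solution of $\dot\zeta=\hat A\zeta+\hat Bv$ on $[\tau,T]$ with $\zeta(\tau)\in\gW^\circ$ defines an extremal. If $\tau<T$, the choice of $v$ shifts $\zeta(T)$ by an arbitrary element of $\gW$. If $x(\tau)=0$, we extend $(x,u)$ by zero on $[0,\tau)$ to a variation $d$, and (\ref{green}) gives
\begin{equation}\label{pairing}
J_{T,H}(d,z')=\lambda^\tra(\tau)\,x'(\tau)+\big(Hx(T)-\lambda(T)\big)^\tra x'(T).
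\end{equation}
As $x'(0)$ is free, the value of $x'$ at any one instant is arbitrary.

First take $\tau=0$, $\zeta(0)=0$ and $\zeta(T)=(M\eta,N\eta)$. Then $J_{T,H}(d,z')=(E\eta)^\tra x'(T)$ and $J_{T,H}(d)=\eta^\tra\Theta\eta$. The matrix $\Theta$ is symmetric by Lemma \ref{lemrank}, so $\Theta\ge0$. By (\ref{null}), $\Theta\eta=0$ implies $E\eta=0$. This proves (\ref{term}).

Next let $\Psi(t)=e^{\hat A(t-T)}\smat{I\\ \tH}$. Its columns lie in $\gW^\circ$ because $\tH M=N$, and $\Psi_1^\tra\Psi_2$ is symmetric. Suppose that $\Psi_1(\tau)a=0$ for some $\tau\in[0,T)$. From $\zeta(\tau)=\Psi(\tau)a$ we can reach
\[
\zeta(T)=\begin{bmatrix}I\\ \tH\end{bmatrix}(a+M\eta),\qquad \eta=-\Theta^\dagger E^\tra a .
\]
Then $E^\tra x(T)=0$, so $\lambda(T)=\tH x(T)=Hx(T)$. By (\ref{pairing}), $J_{T,H}(d,z')=(\Psi_2(\tau)a)^\tra x'(\tau)$, and in particular $J_{T,H}(d)=0$. Now (\ref{null}) gives $\Psi_2(\tau)a=0$, whence $a=0$. So $\Psi_1$ is invertible on $[0,T]$, and $\Psi_2\Psi_1^{-1}$ solves (\ref{grde}) by (\ref{radon}).

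{\bf (C)$\Rightarrow$(A).} Since $\tH M=N$, Lemma \ref{lemMN} gives $PM\equiv N$ and $S_PG\equiv0$. Integrating (\ref{square}), we obtain
\[
J_{T,H}(z)=x_0^\tra P(0)x_0+\int_0^T(u+K_Px)^\tra R\,(u+K_Px)\,dt+x^\tra(T)\,E\Theta^\dagger E^\tra x(T).
\]
The last two terms are non-negative, and both vanish exactly when (\ref{optfin}) holds. By Lemma \ref{lemMN}(1), the choice of $v$ in (\ref{optfin}) shifts $x(T)$ by an arbitrary vector $M\eta$. It thus shifts $E^\tra x(T)$ by $\Theta\eta$. As $\ima\Theta=\ima E^\tra$, the terminal requirement can be met.
\end{proof}

\begin{remark}\label{rempsd}
Let $\Pi\ge0$, so that $N_0=0$ and $\Lambda\ge0$. If $M^\tra N$ is symmetric and $N_k=0$, then $N_{k+1}=-\Lambda M_k$ and $M_k^\tra\Lambda M_k=-N_k^\tra M_{k+1}=0$, so $N_{k+1}=0$. The rank condition is therefore equivalent to $N=0$, that is, to $\Lambda F^kBG=0$ for all $k$. If also $H\ge0$, this alone is equivalent to {\bf (A)}.

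By Lemma \ref{lemMN}(2), the rank condition holds whenever CGCARE is solvable. This recovers the existence statement of \cite[Theorem 3.1]{FN14}. For $N=0$, the matrix $\tH$ is the Schur complement used in the proof of that theorem. When $H\gR_0\ne\{0\}$, the formulae stated there must be read with $\tH$ in place of $H$ and with the restriction on $v$ in (\ref{optfin}).
\end{remark}

\begin{example}
Let $\dot x_1=u_1$ and $\dot x_2=u_2$, with running cost $u_1^2-x_1^2+2x_2u_2$ and $H=\smat{0&h\\h&0}$. The $(1,1)$ entry of $\Ric(X)$ is $-1-X_{11}^2$, so CGCARE has no solution. Up to zero columns, $M=-N=\smat{0\\1}$, $E=\smat{h\\1}$ and $\Theta=1$. Hence $\tH=\diag(-h^2,-1)$ and
\[
P(t)=\diag\big(-\tan(T-t+\arctan h^2),\,-1\big).
\]
Optimal controls exist for all $x_0$ if and only if $T<\pi/2-\arctan h^2$.
\end{example}

\section{The infinite-horizon LQ problem}

From now on $H=0$, so that $\Theta=-M^\tra N$ and $\tH=-N\Theta^\dagger N^\tra$. A trajectory $z$ on $[0,\infty)$ is called {\em optimal} if
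\begin{equation}\label{over}
\liminf_{T\to\infty}\big(J_T(z')-J_T(z)\big)\ge0\quad\text{for every trajectory $z'$ with } x'(0)=x(0).
\end{equation}
This is the overtaking criterion \cite{CHL}. If $\Pi\ge0$ and the cost can be made finite, it is the ordinary notion of optimality used in \cite{FN14,FN16}.

We need two auxiliary facts. The first is an open-loop form of the classical output stabilisation theorem, see \cite{TSH}.

\begin{lemma}\label{lemout}
Suppose that from every initial state of $\dot x=A_0x+B_0u$ some trajectory satisfies $C_0x(t)\to0$. Then $C_0e^{(A_0-B_0L)t}\to0$ for some matrix $L$.
\end{lemma}
\begin{proof}
Call a trajectory good if it is smooth and $C_0x^{(j)}(t)\to0$ for all $j\ge0$. Let $\varphi\ge0$ be smooth, with unit integral and support in $(0,\epsilon)$. If $C_0x(t)\to0$, then $t\mapsto\int\varphi(s)z(t+s)\,ds$ is good, and its initial state tends to $x(0)$ as $\epsilon\to0$. The initial states of good trajectories thus form a dense subspace, which must be the whole state space.

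Let $\gV_0=\ker C_0$ and $\gV_{k+1}=\gV_0\cap A_0^{-1}(\gV_k+\ima B_0)$. This sequence becomes stationary at a subspace $\gV^\star\subseteq\ker C_0$, which is invariant under $A_0-B_0L_0$ for some $L_0$ \cite{TSH}. Along a good trajectory, $A_0x^{(j)}=x^{(j+1)}-B_0u^{(j)}$. By induction on $k$, the distance of every $x^{(j)}(t)$ from $\gV_k$ tends to zero. Hence the system induced by $(A_0-B_0L_0,B_0)$ on the quotient by $\gV^\star$ can be steered asymptotically to zero from every state, and so it is stabilisable. Add a stabilising feedback of this quotient system to $L_0$.
\end{proof}

We call a real vector {\em pure} for a matrix $Z$ if it is non-zero and is a sum of complex eigenvectors of $Z$ whose eigenvalues all have the same real part.

\begin{lemma}\label{lembaire}
Let all eigenvalues of $Z$ have positive real part, let $\Delta\ge0$, and put $g_p(t)=p^\tra e^{Z^\tra t}\Delta e^{Zt}p$. If $\ker\Delta$ contains no pure vector, then $g_p(t)\to\infty$ for every $p\neq0$. Otherwise, $\liminf_{t\to\infty}g_p(t)=0$ for some $p\neq0$.
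\end{lemma}
\begin{proof}
The pure vectors associated with the real part $\alpha$, together with zero, form a subspace $\mathcal E_\alpha$. On it, $O(t)=e^{(Z-\alpha I)t}$ is a group of isometries for a suitable Euclidean norm. For $p\ne0$, the Jordan form gives $e^{Zt}p=t^ke^{\alpha t}(O(t)q+o(1))$ for some $\alpha>0$, $k\ge0$ and $0\ne q\in\mathcal E_\alpha$. The first claim follows, since in that case $\Delta$ is positive definite on $\mathcal E_\alpha$.

Now let $0\ne q\in\mathcal E_\alpha\cap\ker\Delta$, and let $\mathcal K$ be the closure of $\{O(t)q:t\in\real\}$. This set is compact and does not contain zero. By compactness of the orthogonal group, $O(t_i)\to I$ on $\mathcal E_\alpha$ along some sequence $t_i\to\infty$. So for each $j\ge1$ the points $p=O(-t)q$ with $t\ge j$ are dense in $\mathcal K$, and each of them satisfies $g_p(t)=0$. The sets $\{p\in\mathcal K: g_p(t)<1/j\text{ for some }t\ge j\}$ are therefore open and dense in $\mathcal K$. By Baire's theorem they have a common point.
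\end{proof}

A {\em Riccati pair} is a pair $(\bX,K)$ such that
\begin{equation}\label{pair}
\bX=\bX^\tra,\qquad \Ric(\bX)\,\Gamma=0,\qquad RK=S_{\bX}^\tra .
\end{equation}
The last equation says that $S_{\bX}G=0$ and that $K=K_{\bX}+GL$ for some $L$. Thus (\ref{pair}) is CGCARE imposed on $\gR$ only, together with a choice of gain. By Lemma \ref{lemMN}, $\bX M=N$, and $\gR_0$ is invariant under $\bA=A-BK$. Trajectories with $u=-Kx$ are called {\em closed-loop}. We write their cost $J_T$ as $x_0^\tra Y(T)x_0$, with $Y(T)$ symmetric.

Let $\gR_+$ be the spectral subspace of $\bA|_{\gR}$ for the eigenvalues with non-negative real part, and put $\gN=\gR_0+\gR_+$. Let the columns of $U$ be an orthonormal basis of $\gR\cap\gN^\perp$. Then $A_s=U^\tra\bA U$ and $B_s=U^\tra B$ describe the system induced on $\gR/\gN$. Hence $A_s$ is Hurwitz, $(A_s,B_s)$ is reachable, and $B_sG=0$. If $R\ge0$, we can therefore define $W>0$, $D$ and $\Delta$ by
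\[
A_sW+WA_s^\tra+B_sR^\dagger B_s^\tra=0,\qquad D=\bX-\tH,\qquad \Delta=W-W\,U^\tra DU\,W .
\]
Conditions on $\Delta$ are void if $\gN=\gR$. The second main result is the following.

\begin{theorem}\label{thinf}
Let $\Pi$ be symmetric. An impulse-free control that is optimal in the sense of (\ref{over}) exists for every $x_0\in\real^n$ if and only if
\begin{description}
\item[(a)] $R\ge0$, condition (\ref{term}) holds for $H=0$, and the solution $X(t)$ of $\dot X=\Ric(X)$, $X(0)=\tH$, exists for all $t\ge0$;
\end{description}
and there is a Riccati pair $(\bX,K)$ such that
\begin{description}
\item[(b)] $N^\tra e^{\bA t}\to0$ and $\Gamma e^{\bA^\tra t}\bX e^{\bA t}\to0$ as $t\to\infty$;
\item[(c)] $Y(t)-X(t)$ is bounded on $[0,\infty)$;
\item[(d)] $p^\tra\Delta\,p>0$ for every $p$ that is pure for $A_s^\tra$.
\end{description}
When these conditions hold:
\begin{description}
\item[(1)] The optimal controls are exactly the controls
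\begin{equation}\label{optinf}
u(t)=-K_{\bX}\,x(t)+G\,v(t),\quad v\in L_{2,\rm loc},\qquad\text{for which}\quad N^\tra x(t)\to0 .
\end{equation}
The feedback $u=-Kx$ is one of them.
\item[(2)] The cost $J_T$ of the optimal controls has a finite limit for every $x_0$ if and only if $\bX$ can be chosen so that, in addition,
\begin{equation}\label{full}
\Ric(\bX)=0,\qquad e^{\bA^\tra t}\bX e^{\bA t}\to0 .
\end{equation}
Then $\bX$ solves CGCARE, the limit is $x_0^\tra\bX x_0$, and $\bX$ is the least matrix occurring in a Riccati pair that satisfies (\ref{full}).
\end{description}
\end{theorem}
\begin{proof}
For a trajectory $z$ and a variation $d$, put
\[
\delta_T(z,d)=J_T(z+d)-J_T(z)=J_T(d)+2J_T(z,d).
\]
Then $z$ is optimal if and only if $\liminf_T\delta_T(z,d)\ge0$ for all $d$.

We begin with three observations about an arbitrary Riccati pair. First, if $z$ is closed-loop and $x'(0)\in\gR$, then (\ref{square}) gives
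\begin{equation}\label{cross}
J_T(z,z')=x_0^\tra\bX x'(0)-x^\tra(T)\bX x'(T).
\end{equation}
Second, call a variation {\em free} if $R(w+K_{\bX}y)=0$. By Lemma \ref{lemMN}(1), its state lies in $\gR_0$ and can be prescribed there along any increasing sequence of positive times $T_k\to\infty$. By (\ref{square}), its cost is $J_T(d)=\eta^\tra\Theta\eta$ when $y(T)=M\eta$.

Third, {\bf (a)} and {\bf (c)} together are equivalent to the existence of a constant $c$ such that
\begin{equation}\label{regret}
\delta_T(z,d)\ge-c\,\|x_0\|^2\quad\text{for all $T$, all variations $d$ and all closed-loop $z$.}
\end{equation}
Indeed, $M^\tra N=M^\tra\bX M$ is symmetric. So (\ref{regret}) implies condition {\bf (B)} of Theorem \ref{thfin} for every $T$, and hence {\bf (a)}. Under {\bf (a)}, that theorem gives $x_0^\tra(Y(T)-X(T))x_0=-\inf_d\delta_T(z,d)\ge0$, so {\bf (c)} is equivalent to (\ref{regret}).

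In Steps 1--3 we assume that optimal trajectories exist from all initial states, and we construct a Riccati pair satisfying {\bf (a)}--{\bf (c)}.

\medskip
{\bf Step 1: a uniform bound, and linearity.} Let $z$ be optimal. We claim that for some $\tau\ge0$,
\begin{equation}\label{hump}
\inf\{\delta_T(z,d):\ T>0,\ d\text{ a variation vanishing on }[0,\tau]\}>-\infty .
\end{equation}
Suppose not. Given a variation on $[0,\tau_k]$ with $y(\tau_k)=0$, we can then continue it so that $\delta_{T_k}\le-1$ at some $T_k>\tau_k$. Since $y(T_k)\in\gR$, we can bring $y$ back to zero at $\tau_{k+1}=T_k+1$. Starting from $\tau_0=0$ and iterating, we obtain a variation that contradicts the optimality of $z$.

Scaling $d$ in (\ref{hump}) and using time invariance, we find that $J_T(d)\ge0$ for all $T$ and all variations. In particular, the zero trajectory is optimal. Moreover,
\[
\delta_T(sz,d)=s^2\delta_T(z,d/s)\quad(s\ne0),\qquad 2\delta_T(z+z',d)=\delta_T(2z,d)+\delta_T(2z',d).
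\]
Hence the optimal trajectories form a vector space. Delaying the variations shows that this space is invariant under the shifts $z\mapsto z(\cdot+t)$, $t\ge0$.

\medskip
{\bf Step 2: the matrix $\bX$.} Let $z$ be optimal. If a variation has $y(T)=0$, we continue it by zero and scale it, which gives $J_T(z,d)=0$. So for each $T>0$ there is a unique $\mu(T)\in\gR$ with $J_T(z,d)=-\mu^\tra(T)y(T)$ for all variations. The map $z\mapsto\mu$ is linear and commutes with shifts.

Solve the first equation of (\ref{extr}) with $\lambda(T)=\mu(T)$. By (\ref{green}), $(z,\lambda)$ is an extremal on $[0,T]$ and $\mu=\Gamma\lambda$ on $(0,T]$. Thus $\mu$ extends continuously to $t=0$. Since $\Gamma A^\tra\Gamma=\Gamma A^\tra$, we get
\begin{gather}
\dot\mu=-\Gamma(Qx+Su+A^\tra\mu),\qquad S^\tra x+Ru+B^\tra\mu=0,\label{mu}\\
J_T(z,z')=\mu^\tra(0)x'(0)-\mu^\tra(T)x'(T)\qquad\text{whenever } x'(0)\in\gR.\label{mu2}
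\end{gather}

Let $z'$ be optimal with $x'(0)\in\gR$. Comparison with a trajectory that is steered to the origin shows that $J_T(z')$ is bounded above. Take a variation $d$ equal to $z'$ on $[1,\infty)$. Then $J_T(d)$ is bounded above, and $\liminf_T\big(s^2J_T(d)-2s\,\mu^\tra(T)x'(T)\big)\ge0$ for every real $s$. Dividing by $|s|$ and letting $s\to0$ from both sides gives
\begin{equation}\label{trans}
\mu^\tra(T)\,x'(T)\to0 .
\end{equation}
If $x(0)\in\gR$ as well, then (\ref{mu2}), (\ref{trans}) and the symmetry of $J_T$ give $\mu^\tra(0)x'(0)=\mu'^\tra(0)x(0)$, where $\mu'$ corresponds to $z'$. In particular, $x(0)=0$ implies $\mu(0)=0$.

Hence $\mu(0)=\Xi\,x(0)$ for a fixed matrix $\Xi=\Gamma\Xi$ such that $\Xi\Gamma$ is symmetric. The symmetric matrix $\bX=\Xi+\Xi^\tra-\Xi\Gamma$ satisfies $\Gamma\bX=\Xi$. By shift invariance, $\mu(t)=\Gamma\bX x(t)$ for all $t$. The second equation of (\ref{mu}) becomes $Ru+S_{\bX}^\tra x=0$, so $GS_{\bX}^\tra x(t)\equiv0$ by continuity. As $x(0)$ is arbitrary, $S_{\bX}G=0$. The first equation of (\ref{mu}) then becomes $\Gamma\Ric(\bX)x(t)\equiv0$. Therefore $(\bX,K_{\bX})$ is a Riccati pair.

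\medskip
{\bf Step 3: the optimal controls and the gain $K$.} By Step 2, an optimal $z$ has $u=-K_{\bX}x+Gv$. Given $T_k\uparrow\infty$, $\eta$ and $s$, take a free variation with $y(T_k)=sM\eta$ for all $k$. Then
\[
\delta_{T_k}(z,d)=s^2\eta^\tra\Theta\eta-2s\,\eta^\tra N^\tra x(T_k).
\]
The argument that gave (\ref{trans}) shows that $N^\tra x(t)\to0$. So $z$ satisfies (\ref{optinf}).

Conversely, a trajectory satisfying (\ref{optinf}) differs from an optimal one by a free variation $d$ with $N^\tra y(t)\to0$. Then $J_T(d)=y^\tra(T)N\Theta^\dagger N^\tra y(T)\to0$. All variations have non-negative cost, so $d$ is optimal. By linearity, so is the given trajectory.

Lemma \ref{lemout}, applied to $(A_{\bX},BG,N^\tra)$, now provides $K=K_{\bX}+GL$ with $N^\tra e^{\bA t}\to0$. All its closed-loop trajectories are optimal, and (\ref{trans}) gives the second half of {\bf (b)}.

Choose one $\tau$ for which (\ref{hump}) holds for the closed-loop trajectories starting from the canonical basis vectors. Their shifts $z_1,\dots,z_n$ by $\tau$ start from the columns of $e^{\bA\tau}$, which again form a basis. They satisfy $\delta_T(z_i,d)\ge-c_0$ for a constant $c_0$ and all $T$ and $d$. Scaling $d$ gives $J_T(z_i,d)^2\le c_0J_T(d)$. By linearity, $J_T(z,d)^2\le c\|x_0\|^2J_T(d)$ for all closed-loop $z$. This implies (\ref{regret}), and hence {\bf (a)} and {\bf (c)}.

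\medskip
In Steps 4--6 we take any Riccati pair satisfying {\bf (a)}--{\bf (c)}. We show that all its closed-loop trajectories are optimal if and only if {\bf (d)} holds.

\medskip
{\bf Step 4: elimination of the free variations.} Note that $D\gR_0=\{0\}$ and $\tH\le0$. By {\bf (b)}, both $e^{\bA^\tra t}\tH e^{\bA t}$ and $\Gamma e^{\bA^\tra t}De^{\bA t}$ tend to zero. For a variation $d$ put $\nu=w+Ky$, so that $\dot y=\bA y+B\nu$. For closed-loop $z$, define
\[
f_T(d)=\int_0^T\nu^\tra R\nu\,dt-y^\tra(T)Dy(T),\qquad \gamma_T(z,d)=f_T(d)-2y^\tra(T)Dx(T).
\]
By (\ref{square}) and (\ref{cross}), with all states evaluated at $T$,
\begin{equation}\label{dg}
\delta_T=\gamma_T-(x+y)^\tra\tH(x+y)+x^\tra\tH x\ \ge\ \gamma_T+x^\tra\tH x .
\end{equation}
Adding a free variation to $d$ does not change $\gamma_T$. Since $\ima N^\tra=\ima N^\tra M$, such an addition can achieve $N^\tra y(T_k)=0$ along any sequence $T_k\uparrow\infty$, and then $\delta_{T_k}=\gamma_{T_k}$.

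Therefore $z$ is optimal if and only if $\liminf_T\gamma_T(z,d)\ge0$ for all $d$. For the same reason, (\ref{regret}) holds with $\gamma_T$ in place of $\delta_T$. Scaling $d$ gives
\begin{equation}\label{cs}
f_T(d)\ge0,\qquad |y^\tra(T)Dx(T)|^2\le c\,\|x_0\|^2f_T(d).
\end{equation}

\medskip
{\bf Step 5: reduction to $\gR/\gN$.} Let $W_T=\int_0^Te^{\bA t}Ve^{\bA^\tra t}dt$. The input $\nu(t)=R^\dagger B^\tra e^{\bA^\tra(T-t)}a$ gives $f_T=a^\tra(W_T-W_TDW_T)a$. Hence $W_TDW_T\le W_T$, and the eigenvalues of $W_T^{1/2}DW_T^{1/2}$ are at most one. Their sum is $\int_0^T\tr(V\Gamma e^{\bA^\tra t}De^{\bA t})\,dt$, which is bounded in $T$. So they are also bounded below. In the Frobenius norm,
\[
\int_0^T\!\!\int_0^T\big\|V^{1/2}e^{\bA^\tra s}De^{\bA t}V^{1/2}\big\|^2ds\,dt=\tr(DW_TDW_T)
\]
is therefore bounded in $T$.

Since $\ima B=\ima V+\ima BG$, the columns of $e^{\bA s}V^{1/2}$, $0\le s\le1$, together with $\gR_0$, span $\gR$. As $D\gR_0=\{0\}$, it follows that $\Gamma De^{\bA t}V^{1/2}$ is square integrable. By the same spanning property, $\Gamma De^{\bA t}a\to0$ for every $a\in\gR$. For $a\in\gR_+$ this forces $\Gamma Da=0$. Thus
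\begin{equation}\label{DN}
\Gamma D\,\gN=\{0\},\qquad\text{that is,}\qquad \Gamma D\Gamma=UU^\tra DUU^\tra .
\end{equation}
Multiply $W_TDW_T\le W_T$ by $U^\tra$ on the left and $U$ on the right. Using (\ref{DN}) and $U^\tra W_TU\to W$, we obtain $\Delta\ge0$.

For any trajectory $z'$ with state in $\gR$, put $\nu=u'+Kx'$, $p=W^{-1}U^\tra x'$ and $\varepsilon=\nu-R^\dagger B_s^\tra p$. The Lyapunov equation for $W$ and the identity $B_sR^\dagger R=B_s$ give
\begin{equation}\label{peq}
\dot p=-A_s^\tra p+W^{-1}B_s\varepsilon,\qquad \nu^\tra R\nu=\varepsilon^\tra R\varepsilon+\frac{d}{dt}\big(p^\tra Wp\big).
\end{equation}
For a variation, (\ref{DN}) and (\ref{peq}) yield
\begin{equation}\label{fform}
f_T(d)=\int_0^T\varepsilon^\tra R\varepsilon\,dt+p^\tra(T)\,\Delta\,p(T).
\end{equation}

\medskip
{\bf Step 6: the role of (d).} Assume {\bf (d)}, and suppose that $\gamma_{T_k}(z,d)\le-\kappa<0$ along a sequence $T_k\to\infty$. By (\ref{cs}), $f_{T_k}(d)$ is bounded. By (\ref{fform}), $R^{1/2}\varepsilon\in L_2$ and $p^\tra(T_k)\Delta p(T_k)$ is bounded. Then $B_s\varepsilon\in L_2$, and for some $p_0$,
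\[
p(t)=e^{-A_s^\tra t}p_0-\int_t^\infty e^{A_s^\tra(\sigma-t)}W^{-1}B_s\varepsilon(\sigma)\,d\sigma .
\]
The integral term is bounded and square integrable. Lemma \ref{lembaire} with $Z=-A_s^\tra$ forces $p_0=0$. Hence $p\in L_2$ and $R^{1/2}\nu\in L_2$.

Write $d=d_1+d_2$, where $d_1$ and $d_2$ are generated by the parts of $\nu$ on $[0,\tau]$ and on $(\tau,\infty)$. For $T\ge\tau$ we have $y_1(T)=e^{\bA T}a$ with a fixed $a\in\gR$, so $y_1^\tra(T)Dx(T)\to0$. By (\ref{peq}) and (\ref{fform}), $f_T(d_2)\le c_1\int_\tau^\infty\nu^\tra R\nu\,dt$, with $c_1$ independent of $T$ and $\tau$. By (\ref{cs}), $y_2^\tra(T)Dx(T)$ tends to zero as $\tau\to\infty$, uniformly in $T$. Hence $y^\tra(T)Dx(T)\to0$. Since $f_T\ge0$, this contradicts $\gamma_{T_k}\le-\kappa$. So every closed-loop trajectory is optimal.

Now suppose that {\bf (d)} fails. By Lemma \ref{lembaire}, there is $p_0\ne0$ such that $p(t)=e^{-A_s^\tra t}p_0$ satisfies $\liminf_t p^\tra(t)\Delta p(t)=0$. From $x_0=UWp_0\in\gR$, let $z$ be the closed-loop trajectory and let $z'$ be the trajectory with $\varepsilon=0$. By (\ref{DN}) and (\ref{peq}),
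\begin{align*}
\gamma_T(z,z'-z)&=\int_0^T\nu^\tra R\nu\,dt-x'^\tra(T)Dx'(T)+x^\tra(T)Dx(T)\\
&=p^\tra(T)\Delta p(T)-p_0^\tra Wp_0+o(1).
\end{align*}
The lower limit is $-p_0^\tra Wp_0<0$, so $z$ is not optimal. Together with Steps 1--3, this proves the equivalence stated in the theorem.

\medskip
{\bf Step 7: proof of (1) and (2).} Let a Riccati pair satisfy {\bf (a)}--{\bf (d)}. Its closed-loop trajectories are optimal, and by (\ref{cross}) they have $\mu=\Gamma\bX x$. Hence $\Gamma\bX$ is the matrix $\Xi$ of Step 2. As $K_{\bX}$ depends only on $\Gamma\bX$, part {\bf (1)} follows from Step 3.

The costs of two optimal trajectories with the same initial state differ by $o(1)$. So {\bf (2)} concerns the convergence of $Y(T)$. Suppose that $Y(T)\to Y_\infty$. By (\ref{cross}) and {\bf (b)}, $\Gamma Y_\infty=\Gamma\bX$. Conditions (\ref{pair}) and {\bf (b)}--{\bf (d)} depend on the symmetric matrix $\bX$ only through $\Gamma\bX$, so we may take $\bX=Y_\infty$. By time invariance,
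\begin{equation}\label{Yinf}
Y(t)=\bX-e^{\bA^\tra t}\bX e^{\bA t}.
\end{equation}
Letting $t\to\infty$ gives the second half of (\ref{full}). Differentiating at $t=0$ and comparing with (\ref{square}) gives the first half.

Conversely, any Riccati pair satisfying (\ref{full}) satisfies (\ref{Yinf}), by (\ref{square}). Its closed-loop cost therefore tends to the quadratic form of its matrix. This proves the converse and, by (\ref{over}), the minimality statement.
\end{proof}

\begin{remark}
Let $\Pi\ge0$, let CGCARE be solvable, and let the cost be finite for some control from every $x_0$. Then $N=0$ and $\tH=0$ by Remark \ref{rempsd}. As in \cite{FN14}, $X(t)$ increases to a solution $\bX\ge0$ of CGCARE. With $K=K_{\bX}$ we have $X(t)\le Y(t)=\bX-e^{\bA^\tra t}\bX e^{\bA t}\le\bX$. This gives {\bf (b)}, {\bf (c)}, (\ref{full}) and the optimality of the feedback, and hence {\bf (d)}. The restriction on $v$ in (\ref{optinf}) is void, in agreement with \cite[Theorem 3.2]{FN14}. The next example shows that for indefinite weights $\bX$ need not be the limit of $X(t)$, and that {\bf (d)} cannot be omitted.
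\end{remark}

\begin{example}\label{exinf}
Let $n=m=2$, $B=I$ and $a=\smat{1\\1}$, with running cost $\|u\|^2+\frac{d}{dt}(a^\tra x)^2$. Then $M=N=0$ and $J_T\ge-(a^\tra x_0)^2$. So {\bf (a)}--{\bf (c)} hold for any Riccati pair with $\bA$ Hurwitz. The Riccati pairs are $(Z-aa^\tra,Z)$, where $Z=Z^\tra$ solves $A^\tra Z+ZA=Z^2$. For the stabilising solution, $W=Z^{-1}$ and $\Delta=Waa^\tra W$.

If $A=\diag(1,2)$, that solution is $Z=\diag(2,4)$. The pure vectors lie on the coordinate axes, so {\bf (d)} holds and the optimal cost matrix is $\diag(2,4)-aa^\tra$. However,
\[
X(t)=\frac{e^{A^\tra t}aa^\tra e^{At}}{1+\int_0^t\|e^{A^\tra s}a\|^2ds}-aa^\tra\ \longrightarrow\ \diag(0,4)-aa^\tra .
\]

If $A=\smat{1&1\\-1&1}$, the only solutions are $Z=0$ and $Z=2I$, because $\ker Z$ is $A$-invariant. The first violates {\bf (b)}. The second violates only {\bf (d)}, since $\Delta$ is singular and every non-zero vector is pure. Thus some initial state has no optimal control.
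\end{example}

Our last result gives a test that does not involve $X(t)$. It is exact for semidefinite weights, whether or not the cost is finite.

\begin{proposition}\label{propalg}
Let $R\ge0$ and let (\ref{term}) hold for $H=0$. Suppose that a Riccati pair satisfies {\bf (b)} and
\begin{equation}\label{alg}
\Gamma D\,\gN=\{0\},\qquad\Delta>0,\qquad \sup_{t\ge0}\|\Gamma\bX e^{\bA t}\|<\infty .
\end{equation}
Then $u=-Kx$ is optimal for every $x_0$. If $\Pi\ge0$, these hypotheses are also necessary for the existence of optimal controls for every $x_0$.
\end{proposition}
\begin{proof}
Condition {\bf (d)} is clear, so we need only prove (\ref{regret}). Formulae (\ref{dg}), (\ref{peq}) and (\ref{fform}) are valid under the present hypotheses. Choose $\kappa\in(0,1]$ with $\Delta\ge\kappa W$. Then $f_T(d)\ge\kappa\int_0^T\nu^\tra R\nu\,dt$. Since $D\gR_0=\{0\}$, the Cauchy--Schwarz inequality gives
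\[
|y^\tra(T)Dx(T)|^2\le\|x_0\|^2\int_0^T\nu^\tra R\nu\,dt\;\int_0^T\big\|V^{1/2}e^{\bA^\tra s}De^{\bA T}\big\|^2ds .
\]
Write $V^{1/2}=V_-+V_+$, with columns in the stable subspace of $\bA|_{\gR}$ and in $\gR_+$, respectively. The contribution of $V_-$ to the last integral is bounded in $T$, because $\Gamma De^{\bA T}$ is bounded. For $V_+$, write $e^{\bA s}V_+=e^{\bA T}\Gamma\,e^{-\bA(T-s)}V_+$. Here $e^{-\bA(T-s)}V_+$ is bounded by a polynomial in $T$, while $\Gamma e^{\bA^\tra T}De^{\bA T}$ decays exponentially. The integral is therefore bounded, and so $\gamma_T\ge-c\|x_0\|^2$ for some $c$. With (\ref{dg}), this gives (\ref{regret}).

For necessity, let $\Pi\ge0$ and take the pair provided by Theorem \ref{thinf}. The first condition in (\ref{alg}) is (\ref{DN}). For the third, fix $a\in\gR$ and a variation that reaches $a$ in unit time. Delay it so that it arrives at time $T$. Its cost does not depend on $T$, so (\ref{cross}) and (\ref{regret}) bound $a^\tra\bX e^{\bA T}x_0$ from above. The same holds for $-a$.

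Finally, $N=0$ and $D=\bX$. By (\ref{square}), (\ref{DN}) and (\ref{peq}), trajectories in $\gR$ with $\varepsilon=0$ satisfy $\frac{d}{dt}(p^\tra\Delta p)=z^\tra\Pi z\ge0$. Since $\Delta\ge0$, the subspace $\ker\Delta$ is invariant under $e^{A_s^\tra t}$ for $t\ge0$, and hence under $A_s^\tra$. If it were non-zero, it would contain a pure vector, contrary to {\bf (d)}. Thus $\Delta>0$.
\end{proof}

For instance, let $\dot x_1=u+x_2$ and $\dot x_2=0$, with running cost $u^2+x_1^2$. CGCARE has no solution, and every control has infinite cost when $x_2\ne0$. Nevertheless, $\bX=\smat{1&1\\1&0}$ and $K=[\,1\ \ 1\,]$ satisfy Proposition \ref{propalg}, with $\bA=\diag(-1,0)$ and $\Delta=1/4$. So $u=-x_1-x_2$ is optimal.

\section{Concluding remarks}

For time-invariant free end-point problems with arbitrary symmetric weights, we have characterised the existence of impulse-free optimal controls from all initial states, on finite horizons and, under the overtaking criterion, on the infinite horizon. In the semidefinite theory, the Riccati solutions that describe the optimal controls vanish on $\gR_0$. In general they take the prescribed values $XM=N$ there, and this determines both the terminal value of the differential equation and the restriction on the unweighted inputs.

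Two limits of the infinite-horizon result should be noted. First, for indefinite weights the criterion (\ref{over}) differs from that of \cite{Tr,VSB}, where only controls whose cost has a limit in the extended reals are compared. We make no claim about the finiteness question raised for that formulation. Second, conditions {\bf (a)} and {\bf (c)} of Theorem \ref{thinf} refer to a Riccati differential equation on $[0,\infty)$. Proposition \ref{propalg} removes this dependence when $\Delta>0$, but we have not removed it when $\Delta$ is singular, a case that occurs in Example \ref{exinf}.

\end{document}
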